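# THE PRICE OF A PARAMETER-ERROR CERTIFICATE IN CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much more does it cost to know that a solution is accurate than to compute it? We study randomized first-order methods that report a parameter-error bound in a prescribed seminorm. The report must be reliable on every smooth or composite convex objective, so no curvature constant can be trusted. The cost of finding an accurate point is controlled by the operator norm of the error measure. We prove that the cost of certifying it is governed by the 2-summing norm instead. The upper and lower bounds match up to constants for every seminorm and every growth exponent from two to four, over an explicit range of dimensions. Under quartic growth, certifying a box on $m$ coefficients costs a factor $\sqrt m$ more than the solving rate. Under quadratic growth with condition number $Q$ and initial distance $R$, certifying Euclidean error $\tau$ with failure probability $\delta$ takes $\Theta(\sqrt Q\log(nR/(\delta\tau)))$ gradients whenever this is below the dimension $n$. Deterministic certificates need $\Omega(n)$. For sparse learning, we obtain a support certificate that forms no active Hessian.

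## 1 INTRODUCTION

A small residual implies accurate coefficients only when it is combined with a lower bound on curvature. Anonymous (2027) makes this step explicit for sparse problems. Their test bounds the smallest eigenvalue of a dense active matrix uniformly over a ball, and then certifies the support and a parameter enclosure. It needs closed-form curvature bounds and time cubic in the support size. Restarted first-order methods, in contrast, converge at optimal rates without knowing any curvature. We ask what such a method must pay to learn that it has converged.

We consider

$$F(x)=h(x)+\psi(x),\qquad x\in\mathbb R^n,\tag{1}$$

where $h$ is convex and $L$-smooth, and $\psi$ is a known proper closed convex function with an available proximal map. The user specifies a nonzero seminorm $\|\cdot\|_\circ$ and a tolerance $\tau$. The method must return $z$ with the assurance $\|z-x^\star\|_\circ\le\tau$. On a bad instance it may keep running. On every instance, it may give a false assurance with probability at most $\delta$.

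The answer depends on the seminorm through one number,

$$\pi_\circ^2=\min\{\operatorname{tr}\Sigma:\ \Sigma\succeq0,\ \ \|v\|_\circ^2\le v^\top\Sigma v\ \text{ for all }v\}.\tag{2}$$

This is the squared 2-summing norm of the identity from Euclidean space to $(\mathbb R^n,\|\cdot\|_\circ)$ (Pietsch, 1967). Certifying error $\tau$ costs as much as solving to Euclidean error $\tau/\pi_\circ$.

**Contributions.**

- **C1. A complexity law for arbitrary error measures.** Theorems 1 and 2(a) determine the cost of certification in terms of $\pi_\circ$. Above quadratic growth, they separate certifying from solving by a polynomial factor.
- **C2. Sharp dependence on dimension and confidence.** For Euclidean error under quadratic growth, the bounds match jointly in conditioning, accuracy, dimension, and failure probability.
- **C3. A candidate test with no curvature hypothesis.** Theorem 3 encloses the entire sublevel set of a candidate. Its validity uses only convexity.
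- **C4. A matrix-free support decision.** Corollary 6 certifies support, signs, and invariance under coordinate updates without an eigenvalue calculation.

## 2 RELATION TO EXISTING THEORY

Accuracy certificates aggregate subgradients to bound an objective gap over a known region (Nemirovski et al., 2010; Gladin, 2026). Gap Safe rules use the known curvature of a dual objective (Ndiaye et al., 2017). Optimal rates under growth conditions go back to Nemirovskii & Nesterov (1985), and can be attained without the growth constant (Lan et al., 2023; Jiang et al., 2026). Converting the stopping quantities of those methods into a parameter error still requires that constant.

Random test vectors are an established tool for eigenvalue bounds, condition estimates, and error estimates for linear equations (Dixon, 1983; Kuczyński & Woźniakowski, 1992; Kenney & Laub, 1994; Smetana et al., 2019). We use the same small-ball principle, with convex cutting planes in place of an adjoint equation. Our refinement of these cuts resembles the conic residual reduction of Epelman & Freund (2000). The factor $\sqrt{n/\log n}$ in Theorem 2(b) has a precedent in the diameter lower bound of Brieden et al. (1998), which also hides a thin protrusion in a convex body.

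Our lower bounds use the Wishart conditioning method of Braverman et al. (2020); a rectangular version appears in Wu et al. (2026). The randomized lower bound $\Omega(\sqrt Q\log(1/\epsilon))$ for *solving* quadratics is known (Dereziński et al., 2026; Shamir, 2026), and Lemma 5(ii) is a version of it. Such bounds cannot separate certifying from solving. For that we need a bound on the number of flat directions that an algorithm can examine, and a way to hide a minimizer in the others. Table 1 compares the tasks.

Table 1: What existing guarantees require.

| Line of work | Output | Trusted information |
|---|---|---|
| Accuracy certificates | Objective gap | A region containing a solution |
| Parameter-free methods | Small residual | Growth constant, to obtain a distance |
| Randomized error estimators | Error norm | A linear equation or linearization |
| Anonymous (2027) | Support and enclosure | Uniform active curvature |
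| This work | Enclosure in any seminorm | Convexity |

## 3 THE CERTIFICATION TASK AND ITS COMPLEXITY

**Notation and oracle.** Unmarked norms are Euclidean or spectral, and $\|v\|_H^2=v^\top Hv$. One call returns $h(u)$ and $\nabla h(u)$ at an arbitrary point. The *rank* of a seminorm is the codimension of its kernel. Unnumbered constants $c,C>0$ depend at most on the exponent $p$ below.

For $p\ge2$ and $Q\ge1$, let $\mathcal F_p(L,R,Q)$ contain the objectives (1) that have a minimizer with $\|x^\star\|\le R$ and

$$F(x)-F^\star\ge\frac{LR^2}{Q}\Big(\frac{\|x-x^\star\|}{R}\Big)^p\qquad\text{whenever }\|x-x^\star\|\le R.\tag{3}$$

An algorithm is *$\delta$-sound* if, for **every** objective (1), it has probability at most $\delta$ of returning a point $z$ with $\|z-x^\star\|_\circ>\tau$ for some minimizer $x^\star$. The probability is over its own randomness.

Let $\mathrm{Cert}$ be the least $T$ for which some $\delta$-sound algorithm halts within $T$ calls, with probability at least $3/4$, on every member of $\mathcal F_p(L,R,Q)$. The algorithm may use the class parameters for tuning, but must remain sound when (3) fails. Put

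$$A=\frac{\pi_\circ R}{\tau},\qquad \mathcal S_p(t)=\begin{cases}\sqrt Q\,\log t,&p=2,\\ \sqrt Q\;t^{(p-2)/2},&p>2.\end{cases}$$

In this section $n\ge2$ and $0<\delta\le1/4$.

**Theorem 1 (Upper bound).** *For every nonzero seminorm and $A\ge2$,*

$$\mathrm{Cert}\le T_0:=\begin{cases}C\sqrt Q\,\log(nA/\delta),&p=2,\\ C\big(\mathcal S_p(A)+\sqrt Q\log n\big)\log(1/\delta),&p>2.\end{cases}$$

*A single $\delta$-sound algorithm that is given neither $p$ nor $Q$ attains these bounds, up to constants, with $\delta$ replaced on the right by $\delta/\log^2T_0$.*

**Theorem 2 (Lower bounds).** *Let $Q\ge C$.*

*(a) If $2\le p\le4$, the seminorm has rank $m$, and $A\ge C$, then*
$$\mathrm{Cert}\ge c\min\{n/m,\ \mathcal S_p(A)\}.$$

*(b) For the Euclidean norm, every $p\ge2$, and $\tau\le R$,*
$$\mathrm{Cert}\ge c\min\{n,\ \mathcal S_p(A/\sqrt{\log n})\}.$$

*(c) For every nonzero seminorm, every $p\ge2$, every $\tau$, and $\delta\le1/400$,*
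$$\mathrm{Cert}\ge c\min\{n,\ \sqrt Q\log(1/\delta)\}.$$

*These bounds hold even if soundness is required only for objectives with $\psi=0$ and a unique minimizer.*

**The law.** Fix $\delta$ and $2\le p\le4$, and let $Q,A\ge C$. If $n\ge m\,\mathcal S_p(A)$ and $\sqrt Q\log n=O(\mathcal S_p(A))$, then

$$\mathrm{Cert}=\Theta\big(\mathcal S_p(\pi_\circ R/\tau)\big).\tag{4}$$

Finding an accurate point without certifying it costs $O(\mathcal S_p(\eta_\circ R/\tau))$, where $\eta_\circ=\max_{\|v\|\le1}\|v\|_\circ$ and $\eta_\circ R/\tau\ge2$ (Appendix A). Table 2 compares the two parameters. For a unit box on $m$ coefficients, the Gaussian mean of the seminorm is only of order $\sqrt{\log m}$, so Gaussian width would predict the wrong cost.

Table 2: The parameters for solving and for certifying.

| Error measure | $\eta_\circ$ | $\pi_\circ$ |
|---|---|---|
| Euclidean | $1$ | $\sqrt n$ |
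| Box, $\max_{i\le m}\lvert v_i\rvert/r_i$ | $\max_i r_i^{-1}$ | $(\sum_i r_i^{-2})^{1/2}$ |
| Predictions, $\lVert Xv\rVert$ | $\lVert X\rVert$ | $\lVert X\rVert_F$ |

**Quadratic growth.** For Euclidean error with $\tau\le R$, $p=2$, and $Q\ge C$, parts (b) and (c) combine with Theorem 1 to give

$$\mathrm{Cert}=\Theta\Big(\sqrt Q\,\log\frac{nR}{\delta\tau}\Big)\tag{5}$$

whenever the right side is at most $n$. Letting $\delta\to0$ in (c) shows that a certificate which never errs needs $\Omega(n)$ calls. This holds at constant $Q$, even when only one coefficient is reported.

## 4 A RANDOMIZED CERTIFICATE AT A CANDIDATE

Let $z\in\operatorname{dom}F$ and $\mathcal C(z)=\{y:F(y)\le F(z)\}$. Every $\zeta\in\partial F(u)$ supplies the cut

$$\langle\zeta,y-z\rangle\le F(z)-F(u)+\langle\zeta,u-z\rangle\qquad(y\in\mathcal C(z)).\tag{6}$$

We use one published subroutine, FISTA followed by FISTA-G (Lee et al., 2021). Given an objective (1), a start $x_0$, and an integer $K\ge1$, this method $\mathcal A_K$ uses $O(K)$ calls and returns a point $u$ with a subgradient $\xi$ at $u$. If a minimizer $\bar u$ exists, then

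$$\|\xi\|\le C_0L\|x_0-\bar u\|/K^2,\tag{7}$$

where $C_0\ge1$ is absolute.

**Probe$(d,r)$, for a unit vector $d$.** For $K=1,2,4,\dots$, set $\epsilon=8C_0Lr/K^2$. Run $\mathcal A_K$ from $z$ on $F-\epsilon\langle d,\cdot\rangle$, and put $\zeta=\xi+\epsilon d\in\partial F(u)$. Return $\hat d=\zeta/\epsilon$ as soon as $\|\xi\|\le\epsilon/4$ and the right side of (6) is at most $11r\epsilon$. Any returned vector satisfies

$$\|\hat d-d\|\le\tfrac14,\qquad\langle\hat d,y-z\rangle\le11r\quad(y\in\mathcal C(z)).\tag{8}$$

**Test$(z,\tau,\delta)$, for $0<\delta<1$.**

1. Take $\Sigma$ optimal in (2), and diagonalize $\hat\Sigma=\Sigma+(\pi_\circ^2/n)I=\sum_i\sigma_iq_iq_i^\top$. Draw $g=\sum_iU_i\sqrt{\sigma_i}\,q_i$, with independent $U_i$ uniform on $[-1,1]$.
2. Set $\rho=\delta\tau/(176\pi_\circ)$, $\rho_j=\min\{2^j\rho,R\}$, and $J=\lceil\log_4(8\sqrt n/\delta)\rceil$.
3. For each of $g_0=g$ and $g_0=-g$, compute
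$$g_{j+1}=g_j-\|g_j\|\,\mathrm{Probe}(g_j/\|g_j\|,\rho_j),\qquad0\le j<J.$$
A zero $g_j$ stays zero. Accept when all probes have returned.

When $F$ has a unique minimizer, define its growth profile by

$$\omega(r)=\min\Big\{Lr^2,\ \inf_{\|x-x^\star\|\ge r}F(x)-F^\star\Big\}>0.$$

The test does not use this function.

**Theorem 3 (Candidate certificate).** *If some $y\in\mathcal C(z)$ has $\|y-z\|_\circ>\tau$, the test accepts with probability at most $\delta$. If $F$ has a unique minimizer and $F(z)-F^\star\le\omega(\rho_0)$, the test always accepts, after*

$$O\Big(\sum_{j<J}\sqrt{L\rho_j^2/\omega(\rho_j)}\Big)\quad\text{calls}.$$

**How the test works.** The probes express $g$ and $-g$, up to a small remainder, as nonnegative combinations of valid cuts. This proves that $\mathcal C(z)$ is thin in direction $g$. A distant point of $\mathcal C(z)$ is fixed before $g$ is drawn, and is unlikely to lie in such a thin slab. Each probe needs only constant relative accuracy, so growth at the minimizer suffices. Later cuts have smaller weights and can be placed farther away. Appendix A gives the proofs of Theorems 1 and 3.

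## 5 WHY NO CHEAPER CERTIFICATE EXISTS

The first lemma moves a minimizer without changing the oracle's answers. For differentiable $F$ with minimizer $u^\star$, write

$$D(u)=F(u^\star)-F(u)+\langle\nabla F(u),u-u^\star\rangle.$$

**Lemma 4 (Hidden minimizer).** *Let $F$ be strongly convex and $\frac12$-smooth. For every vector $a$ and $\epsilon>0$, there is a convex $1$-smooth $\tilde F$ with unique minimizer $u^\star+a$ whose value and gradient equal those of $F$ wherever*

$$\max\{\epsilon,\langle\nabla F(u),a\rangle\}\le D(u)/4.$$

The second lemma limits what adaptive products reveal. A standard $N\times N$ Wishart matrix with $N+k$ degrees of freedom is $W=GG^\top$, where $G$ is $N\times(N+k)$ with independent standard normal entries.

**Lemma 5 (Adaptive Wishart products).** *Let $N$ exceed an absolute constant, $2\le k\le N/20$, $\ell=N/k$, and $T\le N/2$. Suppose a deterministic algorithm adaptively multiplies $W$ by orthonormal vectors $V=[v_1,\dots,v_T]$. Put $Y=V(V^\top WV)^{-1}V^\top$. For a fixed matrix $E$ and vector $b$, with probability at least $0.99$,*

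$$\text{(i)}\quad\operatorname{tr}(E^\top YE)\le\frac{CT}{\ell}\|E^\top W^{-1}E\|,\qquad\text{(ii)}\quad b^\top(W^{-1}-Y)b\ge e^{-CT/\ell}\,b^\top W^{-1}b.$$

Part (i) says that each additional flat direction costs about $\ell$ products. We rescale $W$ so that every direction seen by the seminorm extends to a flat direction of the Hessian. The dual of (2) provides a random vector $w$ with $\|w\|_\circ=1$ and $\mathbb E\,ww^\top\preceq\pi_\circ^{-2}I$. A displacement of size $\tau$ along $w$ therefore has size about $\tau/\pi_\circ$ in the few flat directions examined. Until the algorithm reaches that accuracy, Lemma 4 hides the displacement.

Appendix B proves the lemmas, and Appendix C proves parts (a) and (b) of Theorem 2. Part (c) follows from an explicit likelihood ratio in Appendix D.

## 6 SPARSE-LEARNING CONSEQUENCES

Let $\psi=\lambda\|\cdot\|_1$. For a candidate $z$ with nonempty support $S$ and signs $s$, define

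$$f_S(u)=h(u,0)+\lambda s^\top u\quad(u\in\mathbb R^S),\qquad\kappa=\nabla f_S(z_S).$$

Let $L_S$ be a smoothness constant for $f_S$. As in Anonymous (2027), choose $0<r<\min_{i\in S}|z_i|$, and verify $|\nabla_jh|<\lambda$ for all $j\notin S$ on

$$\mathcal B=\{x:x_{S^c}=0,\ \|x_S-z_S\|\le r\}.$$

For generalized linear models, their sufficient condition for this margin takes one scan of the data. We replace their curvature condition by the test of Section 4, applied to $f_S$ with the Euclidean norm, $\tau=r$, and $R=r/2$.

**Corollary 6 (Support certificate).** *The probability that the test accepts while any of the following fails is at most $\delta$.*

1. *$F$ attains its minimum, and every minimizer lies in $\mathcal B$, with support $S$ and signs $s$.*
2. *Exact coordinate updates from $z$, in any order, remain in $\mathcal B$.*
3. *If $h(x)=\sum_t\phi_t(X_tx)$ with strictly convex $\phi_t$, the minimizer is unique.*

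*If $f_S$ is $\mu$-strongly convex on the ball and $\|\kappa\|\le\delta\mu r/(176\sqrt{|S|})$, the test accepts after $O(\sqrt{L_S/\mu}\,\log(2|S|/\delta))$ evaluations of $f_S$ and its gradient.*

The value of $\mu$ is never computed. For a linear model, each evaluation uses one product with $X_S$ and one with its transpose. The probes are linear perturbations of the reduced problem. Any solver, including coordinate descent, can generate them without affecting soundness, because only (8) is used.

## 7 DISCUSSION, LIMITATIONS, AND CONCLUSION

**Range of the law.** Equation (4) requires the ambient dimension to exceed the rank of the seminorm by a factor of the query budget. Theorem 2(b) removes this requirement for Euclidean error, at a loss of $\sqrt{\log n}$ in $A$. Some restriction on $p$ is necessary. For $p>6$, testing the coordinates of a box separately costs a factor $m$, which is smaller than $m^{(p-2)/4}$. We do not settle general seminorms for $p>4$.

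**Model.** The results assume exact real arithmetic and first-order access. A method that reads matrix entries, or trusts an explicit ridge term, has more information. We give no experiments, and Corollary 6 does not output the cycle-rate constant of Anonymous (2027). All enclosures concern the empirical minimizer.

**Conclusion.** A solver can report a reliable parameter error without knowing any curvature. Under quadratic growth this costs an additive $\sqrt Q\log(n/\delta)$ gradients, and randomization is necessary. Under flatter growth the cost is polynomial in the 2-summing norm of the requested error measure.

## A PROOFS OF THE UPPER BOUNDS

*Proof of Theorem 3.* **Step 1. Soundness.** Since $\operatorname{tr}\hat\Sigma=2\pi_\circ^2$, we have $\|g\|\le2\pi_\circ$. Suppose the test accepts. By (8), $\|g_j\|\le4^{-j}\|g\|$. Fix $y\in\mathcal C(z)$ and put $v=y-z$. Summing the cuts, for both signs of $g$, gives

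$$|\langle g,v\rangle|\le\|g\|\Big(\sum_{j<J}4^{-j}\,11\cdot2^j\rho+4^{-J}\|v\|\Big)\le\frac{\delta\tau}{4}+\frac\delta4\|v\|_{\hat\Sigma},$$

where we used $\pi_\circ\|v\|\le\sqrt n\|v\|_{\hat\Sigma}$.

If a violating $y$ exists, choose it before drawing $g$. Then $\|v\|_{\hat\Sigma}>\tau$, so acceptance forces $|\langle g,v\rangle|\le\frac\delta2\|v\|_{\hat\Sigma}$. The variable $\langle g,v\rangle/\|v\|_{\hat\Sigma}$ is the projection of a uniform point of $[-1,1]^n$ onto a unit vector. Its density is at most $1/\sqrt2$ (Ball, 1986). The acceptance probability is therefore at most $\delta/\sqrt2$.

**Step 2. Cost of a probe.** Suppose $F(z)-F^\star\le\omega(r)$, and put $\sigma=\omega(r)/r\le Lr$. Convexity gives $F(x)-F^\star\ge\sigma\|x-x^\star\|$ whenever $\|x-x^\star\|\ge r$. Hence $\|z-x^\star\|\le r$, and

$$\zeta\in\partial F(u),\quad\|\zeta\|<\sigma\quad\Longrightarrow\quad\|u-x^\star\|<r.\tag{9}$$

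Consider the first $K$ with $\epsilon\le\sigma/2$. Then $\epsilon>\sigma/8$, so $K^2<64C_0Lr^2/\omega(r)$. The perturbed objective is coercive. By (9), its minimizers are within $r$ of $x^\star$, hence within $2r$ of $z$. Thus (7) gives $\|\xi\|\le\epsilon/4$.

It follows that $\|\zeta\|\le5\epsilon/4<\sigma$, and (9) gives $\|u-z\|\le2r$. The right side of (6) is at most $\sigma r+\frac52\epsilon r\le11\epsilon r$. The probe therefore returns by this $K$, after $O(K)$ calls in total. Since $\omega$ is nondecreasing, the argument applies at every radius $\rho_j$. □

*Proof of Theorem 1.* **Step 1. Producing a candidate.** Given a budget $B$, run $\mathcal A_B$ on $F$ from zero to obtain $(u_0,\xi_0)$. From $(u_i,\xi_i)$, run $\mathcal A_K$ with $K=1,2,4,\dots$ until the subgradient norm is at most $\|\xi_i\|/2$. Call the result $(u_{i+1},\xi_{i+1})$. Stop after $B$ further calls, or at a zero subgradient, and return the last completed $u_i$.

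Write $\omega_p(r)=(LR^2/Q)(r/R)^p$. On the class, $\omega(r)\ge\omega_p(r)$ for $r\le R$. If $B^2>C_0Q$, then $\|\xi_0\|<\omega_p(R)/R$. Define $r_i<R$ by $\omega_p(r_i)/r_i=\|\xi_i\|$. Applying (9) at radii slightly above $r_i$ gives $\|u_i-x^\star\|\le r_i$, and therefore $F(u_i)-F^\star\le\omega_p(r_i)$.

By (7), the next halving costs $O(\sqrt Q\,(R/r_i)^{(p-2)/2})$. It gives $r_{i+1}\le2^{-1/(p-1)}r_i$. Summing shows that, for $\rho\le R/2$, every budget $B\ge C\mathcal S_p(R/\rho)$ returns a point with

$$\|z-x^\star\|\le\rho,\qquad F(z)-F^\star\le\omega(\rho).$$

Taking $\rho=\tau/\eta_\circ$ gives the solving bound quoted in Section 3.

**Step 2. Testing it.** Return $z$ only if it is accepted. On the class, Theorem 3 bounds the cost of a test by $O(\sqrt Q\,J)$ if $p=2$, and by $O(\mathcal S_p(R/\rho)+\sqrt Q\,J)$ if $p>2$. For $p=2$, use one test at level $\delta$. For $p>2$, require $\lceil\log_2(1/\delta)\rceil$ independent tests at level $1/2$ to accept. Both procedures are $\delta$-sound and have the stated costs.

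**Step 3. Unknown parameters.** At stage $i=1,2,\dots$, produce a candidate with $B=2^i$. Run both procedures of Step 2 with fresh randomness, error level $\delta/(4i^2)$, and at most $2^i$ calls each. Stop at the first acceptance. The error probabilities sum to less than $\delta$. A stage succeeds once $2^i$ exceeds the bound of Step 2 at its error level. The first such stage has $i=O(\log T_0)$, and the total cost is $O(2^i)$. □

## B PROOFS OF THE TWO LEMMAS

*Proof of Lemma 4.* Translate so that $u^\star=0$ and $F(0)=0$. The conjugate $F^*$ is finite and $2$-strongly convex, with $F^*(\zeta)\ge\|\zeta\|^2$. Define $\tilde F$ by

$$\tilde F^*(\zeta)=\max\{F^*(\zeta),\ \langle\zeta,a\rangle+\epsilon+\tfrac12\|\zeta\|^2\}.$$

This function is $1$-strongly convex, so $\tilde F$ is convex and $1$-smooth. Near $\zeta=0$ the second term is strictly larger. Hence $\arg\min\tilde F=\partial\tilde F^*(0)=\{a\}$.

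Let $u$ satisfy the hypothesis, and put $\zeta=\nabla F(u)$. Then $F^*(\zeta)=D(u)$, while the second term is at most $(\frac14+\frac14+\frac12)D(u)$. Thus $\tilde F(u)\ge\langle\zeta,u\rangle-F^*(\zeta)=F(u)$. Since $\tilde F\le F$ everywhere, the two differentiable functions touch at $u$. □

*Proof of Lemma 5.* Let $V_t$ and $Y_t$ correspond to the first $t$ products. Put $W_t=W-WY_tW$, the Schur complement on $V_t^\perp$.

**Step 1. Conditional law.** Given the first $t$ products, $W_t$ is standard Wishart on $V_t^\perp$ with $N+k-t$ degrees of freedom. To see this for one product, rotate the query to $e_1$, and split $G$ into its first row $\gamma^\top$ and the rest $G'$. The answer depends only on $(\gamma,G'\gamma)$. The Schur complement is $G'(I-\gamma\gamma^\top/\|\gamma\|^2)G'^\top$, which is independent of that pair and has the asserted law. Later products with $W$ are equivalent to products with $W_t$, so induction applies.

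Two consequences follow. First, the pivots $\chi_t=v_{t+1}^\top W_tv_{t+1}$ are independent $\chi^2_{N+k-t}$ variables. Second, for any nonzero $y\in V_t^\perp$ determined by the past,

$$\|y\|^2/(y^\top W_t^\dagger y)\sim\chi^2_{k+1}.\tag{10}$$

Indeed, this ratio is the scalar Schur complement of $W_t$ in direction $y$.

**Step 2. One product.** The matrix $M_t=I-WY_t$ is determined by the past and has range $V_t^\perp$. Block inversion gives

$$W^{-1}-Y_t=M_t^\top W_t^\dagger M_t,\qquad Y_{t+1}-Y_t=M_t^\top v_{t+1}v_{t+1}^\top M_t/\chi_t.$$

Let $q$ be a top unit right singular vector of $M_tE$. Let $\beta_t$ be the ratio (10) for $y=M_tEq$, or zero if $y=0$. Then

$$\operatorname{tr}\big(E^\top(Y_{t+1}-Y_t)E\big)\le\frac{\|y\|^2}{\chi_t}=\frac{\beta_t}{\chi_t}\,q^\top E^\top(W^{-1}-Y_t)Eq\le\frac{\beta_t}{\chi_t}\|E^\top W^{-1}E\|.$$

Define $\beta_t'$ in the same way with $y=M_tb$. The quantity $\Delta_t=b^\top(W^{-1}-Y_t)b$ satisfies $\Delta_{t+1}\ge(1-\beta_t'/\chi_t)\Delta_t$.

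**Step 3. Summation.** Chi-square tail bounds give $\chi_t\ge N/4$ and $\beta_t'\le N/8$ for all $t<T$, except with probability $Ne^{-cN}$. Markov's inequality gives $\sum_t(\beta_t+\beta_t')\le400T(k+1)$, except with probability $0.005$. Summing the first inequality of Step 2 proves (i). Multiplying the second, with $1-x\ge e^{-2x}$ on $[0,\frac12]$, proves (ii). □

## C PROOF OF THEOREM 2(a) AND (b)

Rescale so that $L=R=1$, and let a sound algorithm have budget $T$. At least one call is necessary, since otherwise the output is independent of the objective. We may therefore assume that $n$ is large, and in (a) that $n/m$ is large.

**Step 1. Parameters.** In case (a), choose orthonormal coordinates $u=(x,w)$ so that the seminorm depends only on $w\in\mathbb R^m$. If $m=1$, enlarge this block to dimension two. Put $N=n$ and $\rho=\tau/\pi_\circ$.

In case (b), put $N=\lfloor n/2\rfloor$, write $u=(x,w)\in\mathbb R^N\times\mathbb R^{n-N}$, and set $m=2$ and $\rho=\tau\sqrt{\log n/n}$.

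If $T>N/2$ there is nothing to prove. Otherwise, for a radius $r\le1/4$ chosen in Step 6 and an absolute constant $C_1$ chosen next, set

$$\ell_r=\frac{\sqrt Q\,(4r)^{-(p-2)/2}}{4C_1},\qquad k=\max\{m,\lceil N/\ell_r\rceil\},\qquad\ell=\frac Nk,\qquad\mu=\frac1{8C_1^2\ell^2}.$$

For large $Q$ we have $k\le N/20$. Also

$$\ell\ge\tfrac12\min\{N/m,\ell_r\},\qquad\mu\ge2(4r)^{p-2}/Q.\tag{11}$$

Draw $W$ as in Lemma 5. Its Schur complement $W'$ on the last $m$ coordinates is Wishart with $m+k$ degrees of freedom. A $j\times(j+k)$ standard Gaussian matrix with $j,k\ge2$ satisfies $\mathbb E\|G\|\le2\sqrt{j+k}$ and $\mathbb E\|G^\dagger\|\le e\sqrt{j+k}/k$ (Halko et al., 2011, Propositions 10.1 and 10.2). With (10) and Markov's inequality, this gives an absolute $C_1\ge3$ for which the event

$$\mathcal E:\qquad\frac{k^2}{C_1N}I\preceq W\preceq C_1NI,\qquad\frac k{C_1}I\preceq W'\preceq C_1kI,\qquad\frac k{C_1}\le\frac1{(W^{-1})_{11}}\le C_1k$$

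has probability at least $0.99$.

**Step 2. The quadratic part.** Let $\alpha=1/(4C_1N)$, and define

$$H=\alpha PWP,\quad P=\operatorname{diag}(I_{n-m},\ell^{-1/2}I_m)\quad\text{in (a)},\qquad H=\operatorname{diag}(\alpha W,\mu I)\quad\text{in (b)}.$$

On $\mathcal E$ we have $\mu I\preceq H\preceq I/4$. In case (a), this follows because the bounds on $W$ and $W'$ give $u^\top Hu\ge2\mu\|x\|^2$ and $u^\top Hu\ge2\mu\|w\|^2$, respectively.

Put $b=(\alpha k\mu r^2/(4C_1))^{1/2}e_1$ and $u^\star=H^{-1}b$. On $\mathcal E$,

$$\frac{\mu r^2}{4C_1^2}\le\|u^\star\|_H^2\le\frac{\mu r^2}4,\qquad\|u^\star\|\le\frac r2.\tag{12}$$

**Step 3. The objective.** Define $f(0)=0$ and $f'(t)=p2^p\,t\min\{t,1\}^{p-2}/Q$ for $t\ge0$. Set

$$F(u)=\tfrac12u^\top Hu-b^\top u+f\big((\|u\|-r)_+\big).$$

The last term is convex and $(p^22^p/Q)$-smooth. For large $Q$, on $\mathcal E$, the function $F$ is therefore strongly convex and $\frac12$-smooth, with minimizer $u^\star$.

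We check (3) at distance $t\le1$ from $u^\star$. If $t\le4r$, then (11) gives $\mu t^2/2\ge t^p/Q$. If $t\ge4r$, the last term is at least $f(t/2)=t^p/Q$. Thus $F\in\mathcal F_p(1,1,Q)$.

Write the gradient of the last term as $\theta u$, with $\theta=\theta(u)\ge0$. It vanishes when $\|u\|\le r$. Otherwise put $t=\|u\|-r$. Since $f(t)\le tf'(t)/2$ and $\|u^\star\|\le r/2$, this term contributes at least $f'(t)(t+r)/2=\theta\|u\|^2/2$ to $D(u)$. With $e(u)=\|u-u^\star\|_H$, we obtain

$$\nabla F(u)=H(u-u^\star)+\theta u,\qquad D(u)\ge\tfrac12\big(e(u)^2+\theta\|u\|^2\big).\tag{13}$$

If $p\le4$, then (11) also gives

$$\theta\le8\mu\|u\|^2/r^2.\tag{14}$$

This is the only use of $p\le4$.

**Step 4. What the queries achieve.** Fix the algorithm's random seed. Each call can be simulated by one product with $W$, applied to $Pu$ in (a) and to $x$ in (b). Orthonormalize these vectors and pad them to $T$ products. Let

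$$\Gamma=C_2e^{C_2T/\ell},$$

where $C_2\ge3$ is a sufficiently large absolute constant. We work on $\mathcal E$ and on the event of Lemma 5, applied with the vector $e_1$ and, in case (a), with $E=P^{-1}$.

The left side of Lemma 5(ii) is the squared $W$-distance from the solution of the linear system to the span of the queries. With (12), every query therefore satisfies

$$e(u)\ge\sqrt\mu\,r/\Gamma,\qquad\text{and hence}\qquad\|u\|_H\le2\Gamma e(u).\tag{15}$$

**Step 5. A displacement that the queries miss.** We construct a random $a$, independent of the seed, with $\|a\|_\circ=3\tau$. With conditional probability at least $0.99$, all queries will satisfy

$$\langle\nabla F(u),a\rangle\le8\Gamma^2\frac\rho r\,D(u).\tag{16}$$

*Case (a).* Work on the orthogonal complement of the seminorm's kernel. This does not change (2), and makes the unit sphere of $\|\cdot\|_\circ$ compact. The minimax theorem gives

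$$\pi_\circ^{-2}=\max_{\Sigma\succeq0,\ \operatorname{tr}\Sigma=1}\ \min_{\|w\|_\circ=1}w^\top\Sigma w=\min_{\mathbb P}\lambda_{\max}(\mathbb E_{\mathbb P}\,ww^\top),$$

where $\mathbb P$ ranges over distributions on that sphere. Draw $w$ independently from a minimizing distribution.

Let $\mathcal Lw=(x,w)$, where $x$ minimizes $\|(x,w)\|_H$. This map is linear, and $H\mathcal Lw=(0,\alpha W'w/\ell)$. On $\mathcal E$ we have $\alpha\|W'\|/\ell\le2C_1^2\mu$. Together with $\mu\|\mathcal Lw\|^2\le\alpha w^\top W'w/\ell$, this gives

$$\|H\mathcal L\|\le2C_1^2\mu,\qquad\|\mathcal L\|^2\le2C_1^2.$$

Set $a=3\tau\mathcal Lw$.

For a subspace with basis $U$, consider the matrix $U(U^\top HU)^{-1}U^\top$. For $U=P^{-1}V$, whose span contains all queries, it equals $\alpha^{-1}P^{-1}YP^{-1}$. Lemma 5(i) bounds its trace by $CT/(\ell\mu)$. Adjoining $u^\star$ to the subspace adds at most one term $qq^\top/\|q\|_H^2$, of trace at most $1/\mu$. Call the resulting matrix $Y'$. For $y$ in the enlarged subspace and any $v$, Cauchy–Schwarz gives

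$$\langle y,v\rangle^2\le\|y\|_H^2\;v^\top Y'v.$$

Since $w$ is independent of $W$ and the queries,

$$\mathbb E_w\big[\mu\,a^\top Y'a+\mu^{-1}(Ha)^\top Y'(Ha)\big]\le C\rho^2\mu\operatorname{tr}Y'\le\Gamma^2\rho^2/100.$$

With probability at least $0.99$, the bracket is at most $\Gamma^2\rho^2$. Then (13)–(15) give, for every query,

$$|\langle H(u-u^\star),a\rangle|\le\Gamma\rho\sqrt\mu\,e(u)\le2\Gamma^2\frac\rho rD(u),$$

$$\theta|\langle u,a\rangle|\le\frac{2\Gamma^2\rho\,\theta\,e(u)}{\sqrt\mu}\le2\sqrt8\,\Gamma^2\frac\rho r\,e(u)\sqrt\theta\,\|u\|\le6\Gamma^2\frac\rho rD(u).$$

Adding these proves (16).

*Case (b).* Take $a=(0,3\tau g)$, with $g$ uniform on the unit sphere of $\mathbb R^{n-N}$. For fixed $w$, the spherical cap bound gives $|\langle w,g\rangle|\le3\sqrt{\log n/n}\,\|w\|$, except with probability $2n^{-9/4}$. Thus, with probability at least $0.99$, every query $u=(x,w)$ has $|\langle u,a\rangle|\le9\rho\|w\|$. Since $\sqrt\mu\|w\|\le e(u)$, and $\theta=0$ unless $\|u\|>r$,

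$$\langle\nabla F(u),a\rangle=(\mu+\theta)\langle u,a\rangle\le9\Gamma\frac\rho r\,e(u)^2+9\frac\rho r\,\theta\|u\|^2.$$

This implies (16), because $\Gamma\ge3$.

**Step 6. Conclusion.** Suppose $32\Gamma^2\rho\le r$. On $\mathcal E$, apply Lemma 4 with this $a$ and $\epsilon=\mu r^2/(8\Gamma^2)$. By (13), (15), and (16), the objectives $F$ and $\tilde F$ give identical answers to all queries.

With probability at least $0.99\cdot\frac34-0.02>\frac12$, the algorithm therefore halts with the same output on both. Their minimizers are $3\tau$ apart in the seminorm, so this output is wrong for at least one of them. Both objectives are independent of the seed, and soundness bounds that probability by $2\delta\le\frac12$. This is a contradiction. Hence $32\Gamma^2\rho>r$, which gives

$$T\ge c\,\ell\log(cr/\rho).$$

Our assumptions make $1/\rho$ large. If $p=2$, take $r=1/4$. If $p>2$, take $r=C\rho$ with $C$ large enough that the logarithm is at least one. In both cases (11) gives

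$$T\ge c\min\{N/m,\ \mathcal S_p(1/\rho)\}.$$

This proves (a) and (b). □

## D PROOF OF THEOREM 2(c)

A nonzero seminorm dominates a nonzero linear functional. Choose coordinates so that this functional is a multiple of $u_1$. Use the parameters of Appendix C with $p=2$, $N=n$, $m=2$, and $r=1/4$, and take

$$F(u)=\tfrac\alpha2u^\top Wu-b^\top u.$$

On $\mathcal E$ this objective belongs to $\mathcal F_2(1,1,Q)$, which is contained in every $\mathcal F_p(1,1,Q)$. As before, assume that $n$ is large and $T\le n/2$.

Let $\mathcal H$ be the event that the algorithm halts within $T$ calls with $\|z\|_\circ\le\tau+\eta_\circ$. Soundness gives $\mathbb P(\mathcal H)\ge0.99(\frac34-\delta)\ge0.49$.

**Step 1. An alternative with a distant minimizer.** For $0<\nu<1$, draw $v\in\mathbb R^n$ with density $(1+\|v\|^2)^{-(n+\nu)/2}/I_n$. Here

$$I_j=\int_{\mathbb R^j}(1+\|v\|^2)^{-(j+\nu)/2}dv=\pi^{j/2}\,\frac{\Gamma(\nu/2)}{\Gamma((j+\nu)/2)},$$

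and $\Gamma(\cdot)$ now denotes the gamma function. Under $\mathbb P_\nu$, let

$$W=(I+vv^\top)^{-1/2}\,\overline W\,(I+vv^\top)^{-1/2},$$

with $\overline W$ an independent standard Wishart matrix with $n+k$ degrees of freedom. Since $\|W\|\le\|\overline W\|$, Gaussian norm concentration shows that $F$ is $1$-smooth except with probability $e^{-n}$.

As $\nu\downarrow0$, we have $I_n\to\infty$, so $\|v\|\to\infty$ in probability. Its direction is uniform and independent of its norm. Thus $(W^{-1})_{11}\ge v_1^2/\|\overline W\|\to\infty$, and $\|u^\star\|_\circ\to\infty$ in probability. Soundness implies

$$\limsup_{\nu\downarrow0}\mathbb P_\nu(\mathcal H)\le\delta+e^{-n}.\tag{17}$$

**Step 2. The likelihood ratio.** Given $v$, the density of $W$ relative to the standard law is $(1+\|v\|^2)^{(n+k)/2}e^{-v^\top Wv/2}$. Fix the seed and condition on the $T$ products. Write $B=V^\top WV$ and $v=Vy+w$, with $w\perp V$. Then

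$$v^\top Wv=\|y+B^{-1}V^\top Ww\|_B^2+w^\top W_Tw.$$

By Appendix B, the conditional expectation of $e^{-w^\top W_Tw/2}$ is $(1+\|w\|^2)^{-(n+k-T)/2}$. The likelihood ratio of the observed products is therefore

$$\Lambda=\frac1{I_n}\iint\frac{(1+\|y\|^2+\|w\|^2)^{(k-\nu)/2}}{(1+\|w\|^2)^{(n+k-T)/2}}\;e^{-\|y+B^{-1}V^\top Ww\|_B^2/2}\,dy\,dw.$$

Drop $\|y\|^2$ from the numerator, and integrate first over $y$ and then over $w$. This gives

$$\Lambda\ge\frac{(2\pi)^{T/2}I_{n-T}}{I_n\sqrt{\det B}}=\frac{2^{T/2}\,\Gamma(\frac{n+\nu}2)}{\Gamma(\frac{n-T+\nu}2)\sqrt{\det B}}\ge\prod_{t=0}^{T-1}\sqrt{\frac{n-t-2}{\chi_t}}.$$

The last step uses $\det B=\prod_t\chi_t$ and $\Gamma(x+\frac12)/\Gamma(x)\ge\sqrt{x-\frac12}$, which follows from log-convexity.

**Step 3. Conclusion.** The pivots are independent, with means $n+k-t$. Hence

$$\mathbb E\Lambda^{-2}\le\Big(1+\frac{k+2}{n-T-1}\Big)^T\le e^{8T/\ell}.$$

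By Markov's inequality, $\Lambda\ge\frac12e^{-4T/\ell}$ with probability at least $3/4$. Therefore

$$\mathbb P_\nu(\mathcal H)=\mathbb E[\mathbf 1_{\mathcal H}\Lambda]\ge0.1\,e^{-4T/\ell}\qquad\text{for every }\nu.$$

Since $4T/\ell\le n/10$, equation (17) gives $\delta\ge0.05\,e^{-4T/\ell}$. For $\delta\le1/400$, this yields $T\ge(\ell/8)\log(1/\delta)$. Finally, $\ell\ge c\min\{n,\sqrt Q\}$ by (11). □

## E PROOF OF THE SUPPORT CERTIFICATE

*Proof of Corollary 6.* Identify $u\in\mathbb R^S$ with $(u,0)$. By Theorem 3, it suffices to prove the three statements when $\mathcal C=\{f_S\le f_S(z_S)\}$ lies in $\mathcal B$. We have $f_S\le F$ on $\mathbb R^S$, with equality on $\mathcal B$.

The set $\mathcal C$ is compact, so $f_S$ has a minimizer $\hat x\in\mathcal B$. Stationarity of $f_S$ and the inactive margins show that $\hat x$ minimizes $F$. For any other minimizer $y$, convexity gives

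$$0=F(y)-F(\hat x)\ge\sum_{j\notin S}\big(\lambda-|\nabla_jh(\hat x)|\big)|y_j|.$$

Thus $y_{S^c}=0$. Then $f_S(y)\le F(y)=f_S(\hat x)$, so $y\in\mathcal C$ and $y$ minimizes $f_S$. This proves statement 1.

At $x\in\mathcal C$, the strict margins make every inactive update return zero. An active update to $y$ satisfies $f_S(y)\le F(y)\le F(x)=f_S(x)$, so $y\in\mathcal C$. This proves statement 2.

With strictly convex losses, two minimizers of $f_S$ have equal predictions, and hence equal values of $s^\top u$. If they were distinct, $f_S$ would be constant on the line through them. This contradicts the boundedness of $\mathcal C$ and proves statement 3.

For the last claim, the residual condition reads $\|\kappa\|\le\mu\rho$. Strong convexity makes every boundary value on the ball larger than $f_S(z_S)$. Hence $f_S$ has a unique minimizer, which lies within $\rho\le r/2$ of $z_S$. It follows that $\omega(t)\ge\mu t^2/2$ for $t\le r/2$. Also

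$$f_S(z_S)-\min f_S\le\frac{\|\kappa\|^2}{2\mu}\le\omega(\rho).$$

Theorem 3 gives acceptance and the stated cost. □
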